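# Always Consistent Estimation of the Average Treatment Effect: The Exact Limits With and Without Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai, Huang and Zhang (2018) proposed a sieve estimator of the average treatment effect identified by an instrumental variable. They sought an estimator that is always consistent and always efficient, and their guarantee assumes smooth nuisance functions. This paper determines, law by law, how much of that aim any estimator can achieve without smoothness. Let $\Delta$ be the supremum, over all stratifications of the covariates, of the average absolute stratum Wald ratio. If $\Delta$ is finite, one simple estimator is consistent. If $\Delta$ is infinite, every estimator that is consistent for step-function nuisances diverges along a subsequence under some rearrangement of the covariate values. Rearrangement changes neither the effect nor its efficiency bound. If all stratifications give the same effect, our estimator is efficient under a regularity condition; otherwise rearrangement can make convergence arbitrarily slow. We give the criterion in closed form for randomized monotone instruments and for unconfounded treatments. We also show that three standard sets of identifying assumptions admit no consistent estimator. For unconfounded treatments this holds under every tail condition short of boundedness. For instruments it does so even with a first stage bounded away from zero. For proxy variables it holds even with a binary outcome.

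## 1 Introduction

The average treatment effect (ATE) can be identified from observational data in several ways. One may assume that all confounders are measured (Rosenbaum and Rubin, 1983), use an instrument with a no-interaction condition (Wang and Tchetgen Tchetgen, 2018), or use two proxies of the unmeasured confounder (Miao, Geng and Tchetgen Tchetgen, 2018). The accompanying estimators need further assumptions. Weighting procedures (Hirano, Imbens and Ridder, 2003; Chan, Yam and Zhang, 2016) and matching procedures (Abadie and Imbens, 2006) assume smoothness. Machine learning procedures assume that some nuisance functions can be learned at a given rate (see Chen, Zhang and Cui, 2025, and Gu, Yin, Cai and Fan, 2026, for recent examples).

For the instrumental variable problem, Ai, Huang and Zhang (2018) replaced parametric models by sieves so that misspecification could not destroy consistency or efficiency. A sieve approximation condition can also be false, however. It is natural to expect that only the rate of convergence would then suffer, because regression functions can be estimated consistently with no smoothness (Stone, 1977).

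The known negative results leave this expectation intact. Ritov and Bickel (1990), Robins and Ritov (1997) and Khan and Tamer (2010) rule out fast or uniform convergence. Smucler, Robins and Rotnitzky (2025) rule out uniform consistency with weak instruments or proxies. None of them excludes an estimator that converges to the ATE at each fixed law. Le Cam and Schwartz (1960) give a general topological criterion for consistent estimability, but it is hard to verify in a given model. The closest positive result is that of Sharpnack (2023), who proves consistency of nearest neighbor matching under conjugate moment conditions and without smoothness.

This paper shows that the expectation is wrong and finds the exact boundary. We call a law a *rearrangement* of $P$ if it has the same conditional distributions, in the same proportions, attached to different covariate values. A guarantee that rests only on identification, overlap, instrument strength and moments holds for all rearrangements of $P$ if it holds for $P$. Among estimators that are consistent when the nuisance functions are step functions, there are three cases.

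1. Every stratification of the covariates gives the same effect. Under a regularity condition, efficient estimation is possible at all rearrangements.
2. The stratified effects differ but are bounded. Consistent estimation is possible at all rearrangements, and no rate of convergence is.
3. The stratified effects are unbounded. Every such estimator diverges along a subsequence at some rearrangement.

One estimator delivers both positive statements without knowing which case holds. The result applies to any average of a continuous function of conditional means.

With a randomized monotone instrument, the third case occurs exactly when the inverse compliance score and the absolute conditional effect, *sorted in the same order*, have a non-integrable product among compliers. The ATE itself exists when their actual product is integrable. An analogous criterion holds under unconfoundedness. With a general instrument, Simpson's paradox makes matters worse: the law at which an estimator fails can have constant first stage $1/3$, arbitrarily light tails and a finite efficiency bound.

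Our estimator modifies the post-stratified Wald estimator (see Pashley, Keele and Miratrix, 2023) by a one-sided confidence device in the spirit of Donoho (1988). The lower bounds combine random fine-scale mixing, as in Robins and Ritov (1997), with a diagonal construction, as in Devroye (1982) and Ritov and Bickel (1990). The goal of one procedure that is consistent whenever any procedure can be follows Hanneke (2021).

Section 2 sets up the problem. Section 3 presents the estimator and the general results. Section 4 applies them to the three identification strategies, and Section 5 concludes. Proofs are in the Appendix.

## 2 Basic Framework

Let $Z$ and $D$ be a binary instrument and a binary treatment, $Y=Y(D)$ the outcome, $X\in\mathbb R^r$ the measured covariates and $U$ the unmeasured confounders. We observe $N$ independent copies of $(X,Z,D,Y)$. Write $f(X)=P(Z=1|X)$ and
$$
\delta^D(X)=\mathbb E[D|Z=1,X]-\mathbb E[D|Z=0,X].
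$$
Define $\delta^Y$ likewise and put $\delta=\delta^Y/\delta^D$.

**Assumption 2.1 (Instrument).** $(Y(0),Y(1))\perp(D,Z)\mid(X,U)$ and $Z\perp U\mid X$. Almost surely $0<f(X)<1$ and $\delta^D(X)\ne0$. For some $p>1$, $\mathbb E|Y(d)|^p<\infty$ for $d=0,1$.

**Assumption 2.2 (No interaction).** Either
$$
\gamma(X,U):=\mathbb E[D|Z=1,X,U]-\mathbb E[D|Z=0,X,U]
$$
or $\mathbb E[Y(1)-Y(0)|X,U]$ is a function of $X$ alone.

Under these assumptions, Theorem 1 of Wang and Tchetgen Tchetgen (2018) gives $\mathbb E[Y(1)-Y(0)|X]=\delta(X)$. The ATE is therefore $\tau=\mathbb E[\delta(X)]$. We call the instrument *randomized* if $f$ is constant and *monotone* if $\gamma\ge0$. An *unconfounded* treatment is the special case in which $D=Z$ and $U$ is constant.

Let $W=(Z,D,Y,ZD,ZY)$ and $\mu(X)=\mathbb E[W|X]$. Then
$$
\tau=\mathbb E[F(\mu(X))],\qquad F(v)=\frac{v_5-v_1v_3}{v_4-v_1v_2}\quad\text{on }\Omega=\{v:v_4\ne v_1v_2\}.\tag{2.1}
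$$
Until the end of Section 3, $W$ may be any random vector in $\mathbb R^m$, $\Omega$ any open set and $F$ any continuous function on $\Omega$. We set $F=0$ outside $\Omega$ and let $P$ denote the law of $(X,W)$. The following condition holds for (2.1) under Assumptions 2.1 and 2.2.

**Assumption 2.3.** $\mathbb E\|W\|^p<\infty$ for some $p\in(1,2]$, $\mu(X)\in\Omega$ almost surely, and $\mathbb E|F(\mu(X))|<\infty$.

A *subpopulation* is an event $A$ of positive probability determined by $X$ and by auxiliary random numbers independent of $(X,W)$. Its mean is $\mu_A=\mathbb E[W|A]$, and it is *proper* if $\mu_A\in\Omega$. A *stratification* $G$ is a finite partition into subpopulations, and it is proper if all its strata are. We also write $G$ for the random stratum to which a unit belongs. Define
$$
\tau(G)=\sum_{A\in G}P(A)F(\mu_A),\qquad
\Delta(P)=\sup_G\sum_{A\in G}P(A)\,|F(\mu_A)|.\tag{2.2}
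$$
For (2.1), $\tau(G)$ is the average of the stratum Wald ratios. We call $P$ *collapsible* if $\tau(G)=\tau$ for every proper $G$.

Two kinds of laws are derived from $P$. In both, the covariate $X'$ is uniform on $[0,1)$, padded with independent noise coordinates if $r>1$.

- In a **rearrangement**, $W$ given $X'=x$ has law $P(\cdot\,|X=T(x))$. Here $T$ is measurable and $T(X')$ is distributed as $X$.
- In a **step version**, $W$ given $X'=x$ has law $P(\cdot\,|G=g(x))$. Here $G$ is a proper stratification, $g$ is constant on each of finitely many intervals, and $g(X')$ is distributed as $G$. The parameter at this law is $\tau(G)$.

Rearrangement preserves $\tau$, the efficiency bound, the joint law of the nuisance functions and Assumptions 2.1–2.3. In both constructions $X'$ can be generated from $X$ and auxiliary random numbers. Every stratification of the new law is thus a stratification of $P$. Hence both constructions preserve collapsibility and finiteness of $\Delta$.

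## 3 Point Estimation

### 3.1 Estimation of $\tau$

Let $\mathcal C_N$ be a partition of $\mathbb R^r$ into $K_N$ cells. For a cell $c$ that contains observations, let $\hat p_c$ be its sample proportion and $\hat\mu_c$ its sample mean of $W$. Let $B_c$ be the closed ball with center $\hat\mu_c$ and radius $\epsilon_N/\hat p_c$.

If $B_c\subset\Omega$, let $\check F_c$ be the point of the interval $F(B_c)$ nearest to zero. Otherwise let $\check F_c=0$. Define a shrunken estimator and a plug-in estimator by
$$
\check\tau=\sum_c\hat p_c\check F_c,\qquad
\bar\tau=\sum_{c:\ \hat p_c\ge N^{-2/3}}\hat p_cF(\hat\mu_c).
$$
The shrinkage prevents sampling error from inflating the contribution of any cell. The proposed estimator is
$$
\hat\tau=\begin{cases}\bar\tau,&\text{if }|\bar\tau-\check\tau|\le t_N,\\ \check\tau,&\text{otherwise.}\end{cases}
$$

### 3.2 Large Sample Properties

**Assumption 3.1.** The partitions $\mathcal C_N$ are nested and generate the Borel sets. Moreover $t_N\to0$, $K_N\epsilon_N=o(t_N)$, $K_N=o(N^{1/6})$ and $N^{1-1/p}\epsilon_N\to\infty$.

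**Assumption 3.2.** $F$ is twice continuously differentiable on $\Omega$, $\mathbb E[\|W\|^2|X]$ is bounded, and the closed convex hull of the support of $\mu(X)$ lies in $\Omega$.

Assumption 3.1 concerns only the tuning, and one choice satisfies it for every $p>1$. Take $\epsilon_N=e^{-\sqrt{\log N}}$ and $t_N=1/\log N$. Use the dyadic cubes of side $2^{-k}$ in $[-k,k)^r$ and one outer cell, with $k$ as large as $K_N\le\epsilon_N^{-1/2}$ allows.

Assumption 3.2 is used only for efficiency. The nonparametric efficiency bound is
$$
V_{\rm eff}=\operatorname{Var}\{\phi(\mu(X),W)\},\qquad \phi(v,w)=F(v)+\nabla F(v)^\top(w-v).
$$
For (2.1) it is the bound of Wang and Tchetgen Tchetgen (2018).

**Theorem 3.3.** *Let Assumptions 2.3 and 3.1 hold.*

1. *If $\Delta(P)<\infty$, then $\check\tau\to_p\tau$ and $\hat\tau\to_p\tau$.*
2. *If $P$ is collapsible and Assumption 3.2 holds, then $\sqrt N(\hat\tau-\tau)\to_d N(0,V_{\rm eff})$.*

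*In each case the conclusion also holds at every rearrangement and every step version of $P$.*

No estimator can dispense with finiteness of $\Delta$ in part 1 or with collapsibility in part 2.

**Theorem 3.4.** *Let Assumption 2.3 hold. Let $\tilde\tau_N$ be any estimator, possibly randomized, that is consistent at every step version of $P$.*

1. *If $\Delta(P)=\infty$, there are a rearrangement of $P$ and sample sizes $N_j\to\infty$ for which $|\tilde\tau_{N_j}|\to_p\infty$.*
2. *If $P$ is not collapsible, then for every positive sequence $r_N\to0$ there are a rearrangement of $P$ and sample sizes $N_j\to\infty$ for which $|\tilde\tau_{N_j}-\tau|/r_{N_j}\to_p\infty$.*

Consider a class of laws that satisfy Assumption 2.3 and that contains the rearrangements and step versions of its members. By the two theorems, the class admits a consistent estimator if and only if $\Delta$ is finite throughout it. In that case $\hat\tau$ is such an estimator.

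For a class defined by a moment condition, this becomes a convexity criterion. For $H:\Omega\to[1,\infty)$, let $\operatorname{conv}H(v)$ be the infimum of $\sum_l\lambda_lH(v_l)$ over finite convex combinations $v=\sum_l\lambda_lv_l$ of points of $\Omega$.

**Corollary 3.5.** *Let $p>1$ and let $H$ be measurable with $H(v)\ge1+|F(v)|+\|v\|^p$. Consider all laws on $\mathbb R^r\times\mathbb R^m$ that satisfy Assumption 2.3 and $\mathbb E[H(\mu(X))]<\infty$. Some estimator is consistent at all of them if and only if $|F|\le C\operatorname{conv}H$ on $\Omega$ for some constant $C$.*

Part 1 of Theorem 3.3 remains true if $\bar\tau$ is replaced by any other estimator, such as that of Ai, Huang and Zhang (2018). Suppose that $X$ is bounded, $F$ is continuously differentiable, and $\mu$ is Hölder continuous with values in a compact subset of $\Omega$. With the tuning above, bound (A.2) of the Appendix gives $\check\tau-\tau=o_p(t_N)$. A root-$N$ consistent replacement is then returned unchanged with probability tending to one.

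## 4 Conditions for Consistent Estimation

### 4.1 Randomized Monotone Instruments and Unconfounded Treatments

Let $\pi(X)\in(0,1]$ and let $m(X)$ be integrable. Let $Q$ be the probability law with $dQ\propto\pi\,dP$. Write $v^*$ for the nonincreasing quantile function of $v(X)$ under $Q$, and define
$$
I(\pi,m)=\int_0^1(1/\pi)^*(u)\;|m|^*(u)\,du.
$$
Integrability of $m$ says that the product of $1/\pi$ and $|m|$ is $Q$-integrable. Finiteness of $I$ says that it remains so when the two factors are sorted in the same order.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

1. *If the instrument is randomized and monotone, then $\Delta(P)<\infty$ if and only if $I(\delta^D,\delta)<\infty$.*
2. *If the treatment is unconfounded, put $\pi(X)=P(D=1|X)$ and $m_d(X)=\mathbb E[Y(d)|X]$. Then $\Delta(P)<\infty$ if and only if $I(\pi,m_1)+I(1-\pi,m_0)<\infty$.*

*In both cases every step version of $P$ arises from a causal model of the same kind. If the original potential outcomes have finite $p$-th moments, so do the new ones.*

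In these two settings, therefore, Theorem 3.4 requires consistency only at laws inside the causal model.

**Corollary 4.2.** *Fix $a\ge0$ and $p>1$. Consider the laws in part 1 of Theorem 4.1 with $\mathbb E[\delta^D(X)^{-a}]<\infty$ and $\mathbb E|Y(d)|^p<\infty$. Some estimator is consistent at all of them if and only if*
$$a(p-1)\ge1.$$
*The same holds for unconfounded treatments, with $\pi(1-\pi)$ in place of $\delta^D$.*

The sufficiency half is a condition of the kind used by Sharpnack (2023). The necessity half applies to every estimator.

### 4.2 General Instruments

If the instrument is not both randomized and monotone, strata with strong first stages can pool into a stratum with a weak one. No moment condition then suffices.

**Theorem 4.3.**

1. *There is an estimator that is consistent whenever Assumptions 2.1 and 2.2 hold and $Y$ is bounded. The bound need not be known.*
2. *Let $\Psi:[0,\infty)\to[0,\infty)$ be any increasing function. Consider the laws that satisfy Assumption 2.1, both alternatives in Assumption 2.2, and $\mathbb E\Psi(|Y(d)|)<\infty$, with $X$ uniform on $[0,1)$. No estimator is consistent throughout any one of the following subclasses:*

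   *(a) the instrument is monotone, $1/4\le f\le3/4$, and $0<\inf\delta^D\le\sup\delta^D\le1/3$;*

   *(b) $f\equiv1/2$ and $0<\inf|\delta^D|\le\sup|\delta^D|\le1/3$;*

   *(c) the treatment is unconfounded.*

When $\Psi(y)\ge y^2$, every law in (a) and (b) has a finite efficiency bound and satisfies Assumptions 3.1–3.3 of Ai, Huang and Zhang (2018). Their remaining assumption on the data is the sieve approximation condition. That condition therefore cannot be dropped even for consistency, whatever estimator or tuning rule is used.

### 4.3 Proxy Variables

With proxies, a bounded outcome no longer helps. Consider a model with no measured covariates, binary $D$ and $Y$, a countably valued confounder $U$, and observed proxies $V_1,V_2\in[0,1)$.

**Assumption 4.4.** Given $U$, the variables $V_1$, $V_2$, $D$ and $(Y(0),Y(1))$ are mutually independent, and $1/5\le P(D=1|U)\le4/5$. For $k=1,2$, every bounded function of $U$ equals $\mathbb E[h(V_k)|U]$ for some bounded $h$.

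This is a strong form of the conditions of Miao, Geng and Tchetgen Tchetgen (2018) and Cui et al. (2024). To see that it identifies the ATE, suppose two such models give the same observed law. Choose $h$ with $\mathbb E[h(V_2)|U]=\mathbb E[Y(1)|U]$ in the first. Choose $q$ with $\mathbb E[q(V_1)|U]=1/P(D=1|U)$ in the second. Then
$$\mathbb E[h(V_2)]=\mathbb E[Dq(V_1)h(V_2)]=\mathbb E[Dq(V_1)Y].$$
The two ends are the values of $\mathbb E[Y(1)]$ in the two models. The same argument applies to $Y(0)$.

**Theorem 4.5.** *No estimator of the ATE is consistent at every law satisfying Assumption 4.4.*

## 5 Concluding Remarks

Without smoothness, consistent estimability of an average conditional effect is decided by the quantity $\Delta$ in (2.2). The existence of a rate is decided by collapsibility. Identification does not ensure that $\Delta$ is finite, and neither does a finite efficiency bound.

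The results have three limitations. First, the unfavorable rearrangement is rough and depends on the estimator. Second, the lower bounds concern assumptions whose constants are unknown. If a number $\kappa>0$ with $|\operatorname{Cov}(Z,D|X)|\ge\kappa$ is known, then flooring the absolute denominator in (2.1) at $\kappa$ makes $\Delta$ finite. Third, for a general instrument a step version may violate the inequality restrictions of the causal model. Theorems 3.3 and 3.4 then characterize estimation of the average Wald ratio in the nonparametric model, while inside the causal model we have Theorem 4.3. A law-by-law criterion that uses those inequalities remains open, as does efficiency at collapsible laws without Assumption 3.2.

## A Appendix

Write $\Phi(A)=P(A)F(\mu_A)$ and let $\mathbb P_N$ denote the sample average. A *family* is a finite collection $\mathcal A$ of disjoint proper subpopulations. Thus $\Delta=\sup_{\mathcal A}\sum_{A\in\mathcal A}|\Phi(A)|$. Partitions are understood up to null sets.

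### A.1 Proof of Theorem 3.3

**Lemma A.1.** *If $\Delta<\infty$, then $\sum_{A\in\mathcal A}|\Phi(A)|\to0$ uniformly over families as $\sum_{A\in\mathcal A}P(A)\to0$.*

*Proof.* Otherwise there are $b>0$ and families $\mathcal B$ of arbitrarily small total probability with $\sum_{B\in\mathcal B}|\Phi(B)|\ge b$. Fix a family $\mathcal A$ whose sum exceeds $\Delta-b/3$, and let $E$ be the union of such a $\mathcal B$.

The vector $W$ is integrable, $\Omega$ is open and $F$ is continuous. So if $P(E)$ is small enough, the sets $A\setminus E$, $A\in\mathcal A$, are proper and their sum exceeds $\Delta-2b/3$. Together with $\mathcal B$ they form a family whose sum exceeds $\Delta$. This is a contradiction. ∎

Let $\mu_c=\mathbb E[W|X\in c]$, let $\mu_N$ equal $\mu_c$ on cell $c$, and put $F_N=F(\mu_N)$.

For independent centered scalar variables and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_i\zeta_i|^p\le2\sum_i\mathbb E|\zeta_i|^p$. Applied to each coordinate, this gives
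$$
\mathbb E\sum_c\big\|\mathbb P_N[(W-\mu_c)1_c(X)]\big\|^p\le CN^{1-p}\,\mathbb E\|W\|^p=o(\epsilon_N^p).
$$
Hence the event $\mathcal E$ that $\mu_c\in B_c$ for every occupied cell has probability tending to one. On $\mathcal E$, each $\check F_c$ lies between $0$ and $F(\mu_c)$.

*Part 1.* By martingale convergence $\mu_N\to\mu(X)$ almost surely, and so $F_N\to F(\mu(X))$ almost surely. The event $\{|F_N|>t\}$ is a union of proper cells and has probability at most $\Delta/t$. By Lemma A.1 the $F_N$ are uniformly integrable, so the convergence also holds in $L^1$.

Fix a compact $\Gamma\subset\Omega$ and a $\rho>0$ such that the closed $2\rho$-neighborhood of $\Gamma$ lies in $\Omega$. Put
$$s(\rho)=\sup\{|F(v)-F(v')|:v\in\Gamma,\ \|v-v'\|\le2\rho\}.$$
The cells whose ball has radius above $\rho$ have total sample proportion at most $K_N\epsilon_N/\rho$. Therefore, on $\mathcal E$,
$$
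\big|\check\tau-\mathbb P_N[F_N1\{\mu_N\in\Gamma\}]\big|
\le s(\rho)+\frac{K_N\epsilon_N}{\rho}\max_\Gamma|F|+\mathbb P_N\big[|F_N|1\{\mu_N\notin\Gamma\}\big].\tag{A.1}
$$
The sample average on the left has bounded summands, so it is within $O_p(N^{-1/2})$ of its mean. Moreover,
$$
\limsup_N\mathbb E\big[|F_N|1\{\mu_N\notin\Gamma\}\big]\le\mathbb E\big[|F(\mu(X))|1\{\mu(X)\notin\operatorname{int}\Gamma\}\big].
$$
Let $N\to\infty$, then $\rho\to0$, and then let $\operatorname{int}\Gamma$ increase to $\Omega$. This gives $\check\tau\to_p\tau$. Finally, $|\hat\tau-\check\tau|\le t_N\to0$.

*Part 2.* All $\mu_c$ now lie in a fixed compact subset of $\Omega$, near which $F$ is Lipschitz. On $\mathcal E$ we have $|\check F_c-F(\mu_c)|\le C\epsilon_N/\hat p_c$. For small radii this follows from the Lipschitz property, and for the others from the boundedness of $F(\mu_c)$. Thus
$$
|\check\tau-\mathbb P_NF_N|\le CK_N\epsilon_N.\tag{A.2}
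$$
Collapsibility gives $\mathbb EF_N=\tau$. Since $N^{-1/2}=o(\epsilon_N)$, it follows that $\check\tau-\tau=o_p(t_N)$.

Given the cell labels of the sample, $\mathbb E\|\hat\mu_c-\mu_c\|^2\le C/(N\hat p_c)$. Over the cells retained in $\bar\tau$, the largest error $\|\hat\mu_c-\mu_c\|$ therefore tends to zero in probability. A Taylor expansion in these cells has total remainder $O_p(K_N/N)$. Adding the terms $\hat p_c\phi(\mu_c,\hat\mu_c)$ of the other cells changes the sum by $O_p(K_NN^{-2/3})$. Hence
$$
\bar\tau=\mathbb P_N\phi(\mu_N,W)+o_p(N^{-1/2}).
$$
The summand has mean $\mathbb EF_N=\tau$, and it converges to $\phi(\mu(X),W)$ in $L^2$ by dominated convergence. So $\sqrt N(\bar\tau-\tau)\to_dN(0,V_{\rm eff})$, and $\hat\tau=\bar\tau$ with probability tending to one.

Rearrangements and step versions inherit the hypotheses of both parts. ∎

### A.2 Hiding a Sequence of Stratifications

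**Lemma A.2.** *Let $G_1,G_2,\dots$ be proper stratifications, each refining the previous one. Suppose that $X=\psi(G_1,G_2,\dots)$ almost surely for a measurable $\psi$. Let $\tilde\tau_N$ be consistent at every step version built on one of the $G_j$. For any $\eta_j>0$ and any integers $n_j$, there are $N_j\ge n_j$ and a rearrangement $P'$ such that*
$$P'\big(|\tilde\tau_{N_j}-\tau(G_j)|>\eta_j\big)\to0.$$

*Proof.* Let $g_0$ be the whole population. For each stratum $g$ at level $j-1$, divide $[0,1)$ into half-open intervals $I_{g'}$ of lengths $P(g'|g)$, one for each stratum $g'\subset g$ of $G_j$.

Let $\omega=(\omega_{k_1\dots k_j})$ be independent uniform variables indexed by finite sequences of nonnegative integers. We call $j$ the level of $\omega_{k_1\dots k_j}$. Let $M_1=1$ and let $M_2,M_3,\dots$ be integers chosen below. Starting from $x_0=x\in[0,1)$, define
$$
k_j=\lfloor M_jx_{j-1}\rfloor,\qquad y_j=(M_jx_{j-1}+\omega_{k_1\dots k_j})\bmod1.
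$$
Let $g_j\subset g_{j-1}$ be the stratum with $y_j\in I_{g_j}$, and let $x_j\in[0,1)$ be the relative position of $y_j$ in that interval.

*First fix $\omega$ and let $x$ be uniform.* By induction, $x_{j-1}$ is uniform given the earlier $k$'s and $g$'s. Given those, $k_j$ and $y_j$ are therefore independent and uniform. Consequently $(g_j)_{j\ge1}$ has the law of $(G_j)_{j\ge1}$, and $T_\omega=\psi(g_1,g_2,\dots)$ defines a rearrangement $P_\omega$.

The map $x\mapsto g_j(x)$ has finitely many steps, so it defines a step version $P_{\omega,j}$. This law depends only on $M_1,\dots,M_j$ and on levels at most $j$ of $\omega$.

*Next fix those levels and points $x^1,\dots,x^N$.* This determines the integers $k_{j+1}(x^i)$. If they are distinct, the points use disjoint sets of the remaining variables in $\omega$. Each $y_l$, $l>j$, is then uniform given the preceding levels. Hence the $T_\omega(x^i)$ are independent, with laws
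$$P\big(X\in\cdot\,|\,G_j=g_j(x^i)\big).\tag{A.3}$$

Since $W\perp G_j\mid X$, averaging over the remaining levels gives $W_1,\dots,W_N$ exactly their conditional law under $P_{\omega,j}$. For a uniform sample, the $k_{j+1}(x^i)$ fail to be distinct with probability at most $N^2/M_{j+1}$. Therefore
$$
\big\|\mathbb E_\omega P_\omega^{\otimes N}-\mathbb E_\omega P_{\omega,j}^{\otimes N}\big\|_{TV}\le N^2/M_{j+1},\tag{A.4}
$$
whatever the later $M$'s are.

Now suppose that $M_1,\dots,M_j$ have been chosen. By consistency and dominated convergence, there is $N_j\ge n_j$ with
$$\mathbb E_\omega P_{\omega,j}\big(|\tilde\tau_{N_j}-\tau(G_j)|>\eta_j\big)\le2^{-j}.$$
Set $M_{j+1}=2^jN_j^2$. By (A.4),
$$\mathbb E_\omega\sum_jP_\omega\big(|\tilde\tau_{N_j}-\tau(G_j)|>\eta_j\big)\le2.$$
The sum is thus finite for almost every $\omega$, and any such $P_\omega$ serves as $P'$. ∎

### A.3 Proofs of Theorem 3.4 and Corollary 3.5

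Define the *discrepancy* of a family by
$$
d(\mathcal A)=\sum_{A\in\mathcal A}\big\{\Phi(A)-\mathbb E[F(\mu(X))1_A]\big\}.
$$
It is additive, and $d(G)=\tau(G)-\tau$ for a proper stratification.

**Lemma A.3.** *For every $e>0$, every subpopulation $C$ can be partitioned into a family $\mathcal A$ with $|d(\mathcal A)|\le e$. Moreover, $X$ can be made to vary by at most $e$ on each member, except for one member of probability at most $e$.*

*Proof.* Choose a closed ball $B\subset\Omega$ with $P(C\cap\{\mu(X)\in B\})>0$. Let $C'$ be a subpopulation of this event. Then $\mu_{C'}\in B$ and $|d(\{C'\})|\le2P(C')\max_B|F|$. Take $C'$ so small that this bound and $P(C')$ are below $e/3$.

Let compact sets $\Gamma_k$ increase to $\Omega$, and put
$$L_k=C'\cup\big(C\cap\{\mu(X)\notin\Gamma_k\text{ or }\|X\|>k\}\big).$$
These events decrease to $C'$. For large $k$, $L_k$ is therefore proper, $P(L_k)\le e$ and $|d(\{L_k\})|\le e/2$.

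Cut $C\setminus L_k$ into finitely many pieces on which $(X,\mu(X))$ has small diameter. The function $F$ is uniformly continuous near $\Gamma_k$. For a small enough diameter, the pieces are thus proper and their total discrepancy is at most $e/2$ in absolute value. ∎

*Proof of Theorem 3.4.* If $P$ is not collapsible, some family has nonzero discrepancy. If $\Delta=\infty$, the discrepancies are unbounded. To see this, take a family with large $\sum|\Phi(A)|$, keep the members on which $\Phi$ has the dominant sign, and use $\mathbb E|F(\mu(X))|<\infty$.

Let $\xi$ be a new auxiliary uniform variable, independent of those that define these families. Choose a closed ball $B\subset\Omega$ such that $S=\{\mu(X)\in B\}$ has positive probability. For $\theta\in(0,1]$ and $0<\lambda\le1/4$, put
$$R_\lambda=\{\xi<\lambda(1_S+\theta)\}.$$
The mean of $R_\lambda$ does not depend on $\lambda$, and it tends to $\mu_S\in B$ as $\theta\to0$. Fix $\theta$ so that $R_\lambda$ is proper. Then $d(\{R_\lambda\})$ is proportional to $\lambda$, and
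$$\{\xi<\lambda\theta\}\subset R_\lambda\subset\{\xi<2\lambda\}.$$

We construct nested proper stratifications $G_j$, each having some $R_{\lambda_j}$ as a stratum. Let $G_0$ consist of $R_{1/4}$ and a partition of its complement from Lemma A.3. Given $G_{j-1}$, write $\lambda=\lambda_{j-1}$ and form $G_j$ in three steps.

1. Take a family $\mathcal A_j$ with nonzero discrepancy and intersect each member with $\{\lambda\theta/2\le\xi<\lambda\theta\}$. The new sets lie in $R_\lambda$ and have unchanged means. Their discrepancy is $d_j=\lambda\theta\,d(\mathcal A_j)/2$. If $\Delta=\infty$, choose $\mathcal A_j$ so that $|d_j|\ge j$.
2. Choose $0<\lambda_j\le\lambda\theta/4$ with $|d(\{R_{\lambda_j}\})|\le|d_j|/4$. The set $R_{\lambda_j}$ lies in $R_\lambda$ and is disjoint from the sets in step 1.
3. Apply Lemma A.3 to the rest of $R_\lambda$ and to every other stratum of $G_{j-1}$, with tolerances summing to at most $\min(2^{-j},|d_j|/4)$.

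By additivity,
$$|\tau(G_j)-\tau|\ge|d_j|/2>0.$$
Outside an event of probability at most $2^{-j}+2\lambda_{j-1}$, the covariate $X$ is within $2^{-j}$ of a function of $G_j$. These probabilities are summable, so the $G_j$ determine $X$ almost surely.

Now apply Lemma A.2. For part 1 take $\eta_j=1$ and $n_j=j$. For part 2 take $\eta_j=|\tau(G_j)-\tau|/2$, and choose $n_j\ge j$ so that $r_N\le\eta_j/j$ for all $N\ge n_j$. ∎

*Proof of Corollary 3.5.* The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. Hence $\operatorname{conv}H(\mu_A)\le\mathbb E[H(\mu(X))|A]$ for every proper $A$. The stated inequality then gives $\Delta\le C\,\mathbb E[H(\mu(X))]<\infty$, and Theorem 3.3 applies.

If no constant $C$ works, there are convex combinations $v_j=\sum_l\lambda_{jl}v_{jl}\in\Omega$ with
$$|F(v_j)|\ge2^jh_j,\qquad h_j=\sum_l\lambda_{jl}H(v_{jl}).$$
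Give the covariate value $(j,l)$, coded as a real number, probability proportional to $2^{-j}\lambda_{jl}/h_j$. Set $W=v_{jl}$ at that value. Then $\mathbb E[H(\mu(X))]<\infty$, while stratifying on $j$ shows that $\Delta=\infty$. All rearrangements and step versions of this law belong to the class, so Theorem 3.4 applies. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

**Lemma A.4.** *Let $\pi(X)\in(0,1]$ and $\mathbb E|m(X)|<\infty$. Then*
$$
\Delta(\pi,m):=\sup_G\sum_{A\in G}P(A)\frac{|\mathbb E[\pi m1_A]|}{\mathbb E[\pi1_A]}
$$
*is finite if and only if $I(\pi,m)$ is finite.*

*Proof.* Put $w=dP/dQ=\mathbb E[\pi]/\pi$, and let a bar denote a $Q$-average over a set. The summand equals $Q(A)\,\bar w_A|\bar m_A|$. For $s,t>0$,
$$
\sum_{A\in G}\frac{Q(A,w>s)\,Q(A,|m|>t)}{Q(A)}\le\min\{Q(w>s),Q(|m|>t)\}.
$$
Integrate over $s$ and $t$. The right side integrates to $\int_0^1w^*|m|^*\,du$, so $\Delta(\pi,m)\le\mathbb E[\pi]\,I(\pi,m)$.

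Conversely, suppose that $I=\infty$. By the same double integral formula, $\int w^*m_+^*$ or $\int w^*m_-^*$ is infinite. Changing the sign of $m$ if necessary, assume the former. Put $w_i=w^*(2^{-i})$ and $b_i=m_+^*(2^{-i})$. Monotonicity of the quantile functions gives $\sum_{i\ge1}2^{-i}w_ib_i=\infty$.

Breaking ties at random, write $w=w^*(R)$ and $m_+=m_+^*(R')$ with $R$ and $R'$ uniform under $Q$. With a further independent uniform $\xi$, define
$$
B_i=\{2^{-i-1}<R\le2^{-i},\ \xi<\tfrac12\},\qquad C_i=\{2^{-i-1}<R'\le2^{-i},\ \xi\ge\tfrac12\}.
$$
All these sets are disjoint, and $Q(B_i)=Q(C_i)=2^{-i-2}$. On $A_i=B_i\cup C_i$ we have $\bar w_{A_i}\ge w_i/2$ and $|\bar m_{A_i}|\ge(b_i-\overline{|m|}_{B_i})/2$. Since $w\ge w_i$ on $B_i$,
$$
Q(A_i)\,\bar w_{A_i}|\bar m_{A_i}|\ge2^{-i-3}w_ib_i-\tfrac12\mathbb E_Q[w|m|1_{B_i}].
$$
The subtracted terms sum to at most $\mathbb E|m|/2$. Hence $\Delta(\pi,m)=\infty$. ∎

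*Proof of Theorem 4.1.* With a randomized instrument, $F(\mu_A)=\mathbb E[\delta^D\delta1_A]/\mathbb E[\delta^D1_A]$. Monotonicity gives $\delta^D>0$, so part 1 is Lemma A.4.

With an unconfounded treatment, $\Phi=\Phi_1-\Phi_0$, where $\Phi_d(A)=P(A)\,\mathbb E[Y|D=d,A]$. Hence $\Delta\le\Delta(\pi,m_1)+\Delta(1-\pi,m_0)$.

For the reverse direction, note that $|\Phi_d(A)|\le2\mathbb E[|m_d|1_A]$ whenever $P(D=d|A)\ge1/2$. Every $A$ satisfies this for one of the two arms. So, for both $d$,
$$|\Phi_d(A)|\le|\Phi(A)|+2\mathbb E[(|m_0|+|m_1|)1_A].$$
Summing over strata and applying Lemma A.4 proves part 2.

It remains to represent the step versions by causal models. In the unconfounded case, draw $Y(d)$ in each stratum from the law of $Y$ given $D=d$, independently of $D$. There are finitely many strata, so finite moments of $Y$ carry over.

In the monotone case, realize the treatment as $D(Z)$, where $D(z)=1\{\xi\le P(D=1|Z=z,X,U)\}$ for an independent uniform $\xi$. Then $D(1)\ge D(0)$, and $Z$ is independent of the stratum and of all potential treatments and outcomes. In stratum $A$, the mean effect among compliers is $F(\mu_A)$.

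Take the compliance type as the new unmeasured confounder. For always-takers redefine $Y(0)=Y(1)-F(\mu_A)$, and for never-takers redefine $Y(1)=Y(0)+F(\mu_A)$. The observed law is unchanged, finite $p$-th moments are preserved, and the instrument remains randomized and monotone. Assumption 2.1 and the second alternative of Assumption 2.2 hold. ∎

*Proof of Corollary 4.2.* By Hölder's inequality, $I(\pi,m)$ is finite if $\mathbb E|m|^p$ and $\mathbb E[\pi^{-1/(p-1)}]$ are finite. With Theorems 4.1 and 3.3, this proves sufficiency.

If $a(p-1)<1$, choose $\beta>p-1$ with $a\beta<1$. Let $X$ be uniform on $(-1,1)$, let $U$ be constant and let $Y(0)=0$. Put
$$
(\pi,\ Y(1))=\begin{cases}(1/2,\ X^{-1/(1+\beta)}),&X>0,\\ (|X|^\beta/2,\ 0),&X<0.\end{cases}
$$
In the instrumental case take $f=1/2$ and $P(D=1|Z,X)=Z\pi(X)$. In the unconfounded case take $P(D=1|X)=\pi(X)$.

Both moment conditions hold. As $u\to0$, we have $(1/\pi)^*(u)\asymp u^{-\beta/(1+\beta)}$ and $m_1^*(u)\asymp u^{-1/(1+\beta)}$. So $I=\infty$, and Theorems 4.1 and 3.4 apply. ∎

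### A.5 Proof of Theorem 4.3

*Part 1.* Let $b$ be the essential supremum of $|Y|$. Wherever $\gamma(X,U)\ne0$, both treatments have positive probability given $(X,U)$. There
$$|\mathbb E[Y(d)|X,U]|=|\mathbb E[Y|D=d,X,U]|\le b.$$
Under the first alternative of Assumption 2.2, $\gamma\ne0$ almost surely. Under the second, $\gamma\ne0$ with positive probability given $X$, and the conditional effect does not depend on $U$. In either case $|\delta(X)|\le2b$.

We may therefore clip $F$ to $[-2b,2b]$ without changing $\tau$. This makes $\Delta\le2b$, and it amounts to clipping each $\check F_c$. The resulting $\check\tau$ is consistent by Theorem 3.3. Replacing $b$ by $\hat b=\max_i|Y_i|$ changes it by at most $2(b-\hat b)$, which tends to zero almost surely.

*Parts 2(a) and 2(b).* We may assume that $\Psi(y)\ge y^2$. For $\eta\in[0,1]$ and a law $\nu$ on $[0,\infty)$, define a law $L(\eta,\nu)$ of $(Z,D,Y)$ as follows. Let $Z$ and $U$ be independent fair bits. Set $D=Z$ with probability $\eta$ and $D=U$ otherwise. Draw $M\sim\nu$ independently and put
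$$Y(d)=M(d-U).$$
For $\eta>0$ the instrument is monotone, both no-interaction conditions hold, $\delta^D=\eta$, and the effect is the mean of $\nu$.

Let $L_0$ be the law under which $(Z,D)$ is uniform and $Y=0$. Then
$$L(\eta,\nu)=(1-\eta)L_0+\eta L(1,\nu).\tag{A.5}$$

Next write $L_0=(L_++L_-)/2$. Both components have zero potential outcomes, no unmeasured confounder, and the following probabilities for $(Z,D)$:

| | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ | $f$ | $\delta^D$ |
|---|---|---|---|---|---|---|
| (a) $L_+$ | 1/4 | 0 | 1/2 | 1/4 | 3/4 | 1/3 |
| (a) $L_-$ | 1/4 | 1/2 | 0 | 1/4 | 1/4 | 1/3 |
| (b) $L_+$ | 1/3 | 1/6 | 1/6 | 1/3 | 1/2 | 1/3 |
| (b) $L_-$ | 1/6 | 1/3 | 1/3 | 1/6 | 1/2 | −1/3 |

Choose $\eta_l\in(0,1)$ with $\sum_l2^{-l}\eta_l\Psi(4^l)<\infty$. Divide the population into groups $l=1,2,\dots$ of probabilities $2^{-l}$. Divide group $l$ into three subgroups. A fraction $\eta_l$ has law $L(1/3,\nu_l)$, where $\nu_l$ is the point mass at $4^l$. The rest is split equally between $L_+$ and $L_-$. Let $X$ label the subgroup. Every rearrangement of this law belongs to the stated subclass.

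Let $G_j$ separate the subgroups of all groups $l<j$ and pool the groups $l\ge j$. By (A.5), the pooled stratum has law $L(\eta,\nu)$, where $0<\eta\le1/3$ and $\nu$ is proportional to $\sum_{l\ge j}2^{-l}\eta_l\nu_l$. In particular $\int\Psi\,d\nu<\infty$. So all step versions built on $G_j$ also belong to the subclass.

The $G_j$ are nested and determine $X$, and $\tau(G_j)\ge2^{1-j}4^j\to\infty$. By Lemma A.2, an estimator that is consistent at these step versions is inconsistent at some rearrangement.

*Part 2(c).* Use the same group probabilities and the same $\eta_l$, with $Y(0)=0$. In group $l$, a fraction $\eta_l$ has propensity $1/2$ and $Y(1)=4^l$. The rest has propensity $\eta_l/2$ and $Y(1)=0$.

The mean outcome of the treated in group $l$ is at least $4^l/2$, so $\Delta=\infty$. The representation of step versions in Section A.4 preserves $\mathbb E\Psi(|Y(d)|)<\infty$. Theorem 3.4 completes the proof. ∎

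### A.6 Proof of Theorem 4.5

Let $\sigma$ be a fair sign. Given $\sigma$, let $b^1,b^2,D,Y$ be independent, where $b^1,b^2$ are signs with mean $\eta\sigma$ and $D,Y$ are Bernoulli with mean $1/2+\sigma/4$. Call their joint law $Q_\eta$. The marginal of $(D,Y)$ does not depend on $\eta$, and it satisfies
$$\mathbb E[Y|D=1]-\mathbb E[Y|D=0]=1/4.$$

Let $J$ satisfy $P(J=\infty)=1/2$ and $P(J=j)=2^{-j-1}$ for $j\ge1$. Put $e_j=P(J=j\,|\,J\ge j)$. Choose $\eta_j>0$ so small that
$$R_j=Q_0+(Q_{\eta_j}-Q_0)/e_j$$
lies between $Q_0/2$ and $2Q_0$. Then $R_j$ is a probability law with the same $(D,Y)$ marginal as $Q_0$.

*A model with perfect proxies.* Given $J=j<\infty$, draw $(b_j^1,b_j^2,D,Y)$ from $R_j$. Given $J=\infty$, draw $(D,Y)$ from $Q_0$. Let all remaining $b_l^k$ be independent fair signs.

Put $U=(J,b_J^1,b_J^2)$, with $U=\infty$ when $J=\infty$. Define the potential outcomes so that the treatment is unconfounded given $U$. Then $1/5\le P(D=1|U)\le4/5$, and the effect given $J=\infty$ is $1/4$. Let $\tau$ denote the ATE.

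For $k=1,2$, put $S_k=(U,b_1^k,b_2^k,\dots)$. Given $U$, the variables $S_1$, $S_2$ and $(D,Y)$ are independent.

*Coarsened proxies.* Let $G_j^k$ record $b_1^k,\dots,b_j^k$. Let it also record $U$ if $J<j$, and a blank symbol otherwise. These finite partitions are nested in $j$ and determine $S_k$.

Given $J\ge j$, the vector $(b_j^1,b_j^2,D,Y)$ has law $e_jR_j+(1-e_j)Q_0=Q_{\eta_j}$, and the earlier signs are independent noise. The law of $(G_j^1,G_j^2,D,Y)$ therefore has a second causal explanation. On $\{J<j\}$ keep the model above. On $\{J\ge j\}$ take $\sigma$ as the confounder and set $Y(0)=Y(1)=Y$.

This model satisfies the conditions of Assumption 4.4. Each coarsened proxy reveals whether $J<j$, and reveals $U$ in that case. Otherwise $\mathbb E[b_j^k/\eta_j\,|\,\sigma]=\sigma$. The ATE of this model is
$$
\tau_j=\mathbb E\big[(Y(1)-Y(0))1\{J<j\}\big]\longrightarrow\tau-\tfrac18.
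$$

*Rearranging the proxies.* Relative to the product of the marginals of $S_1$ and $S_2$ and counting measure, $(S_1,S_2,D,Y)$ has density
$$
\ell(s_1,s_2,d,y)=\frac{1\{u_1=u_2\}}{P(U=u_1)}\,P(D=d,Y=y\,|\,U=u_1),
$$
where $u_k$ is the first entry of $s_k$. Apply the construction of Lemma A.2 to each $S_k$, with independent arrays $\omega^1,\omega^2$ and common integers $M_j$. This gives maps $T^1,T^2$ and step functions $g_j^1,g_j^2$.

Let $P_\omega$ have density $\ell(T^1(v_1),T^2(v_2),d,y)$ on $[0,1)^2\times\{0,1\}^2$. It satisfies Assumption 4.4 with ATE $\tau$, and each proxy determines $U$. Let $P_{\omega,j}$ be defined in the same way from $g_j^1$, $g_j^2$ and the average of $\ell$ over products of strata. It is the coarsened model with each stratum label spread uniformly over a union of intervals. It therefore satisfies Assumption 4.4 with ATE $\tau_j$.

Fix levels at most $j$ of both arrays. Consider the samples in which each proxy has $N$ distinct values of $k_{j+1}$. By (A.3), on these samples the density of $P_\omega^{\otimes N}$, averaged over the remaining levels, equals the density of $P_{\omega,j}^{\otimes N}$. Each proxy is marginally uniform, so the other samples have probability at most $2\binom N2/M_{j+1}$. Thus (A.4) holds again.

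Suppose that $\tilde\tau_N$ is consistent at every $P_{\omega,j}$. The last step of the proof of Lemma A.2 gives an $\omega$ and sample sizes $N_j\to\infty$ with $\tilde\tau_{N_j}\to_p\tau-1/8$ under $P_\omega$. The ATE under $P_\omega$ is $\tau$, so the estimator is inconsistent there. ∎
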